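# How many groups does it take to learn a network? Sharp small-covariance rates for the one-hidden-layer network under group imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a one-hidden-layer sigmoid network with Gaussian mixture inputs, Li et al. bounded the sample complexity by $O(\|\Sigma\|^{-3})$ when the group covariances are small. This paper asks for the true exponent and finds that it is set by the number of groups. With $K$ neurons, dimension $d$, and $L\ge2$ groups, and with generic weights and means, the local minimax sample complexity of weight recovery is $\Theta(\|\Sigma\|^{-m})$, where $m$ is the least integer with $L\binom{d+m}{d}\ge Kd$. No triple $(K,d,L)$ is exceptional. The proof rests on an Alexander–Hirschowitz theorem for the derivatives of a network at several points. We also prove matching upper and lower bounds on the weight error and on every group-level risk, uniformly in the group fractions. They identify the fractions at which promoting a minority starts to help.

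## I. Introduction

A model trained by empirical risk minimization (ERM) can be accurate on average and inaccurate on a rare group. Li et al. [1] study this with Gaussian mixture features and labels drawn from a one-hidden-layer sigmoid network. They find that learning deteriorates when the covariances shrink. At covariance of order $\sigma^2$, their sample complexity bound grows like $\sigma^{-6}$, which they attribute to the inputs collapsing onto a few vectors.

This explanation suggests that the number of those vectors should matter, yet the exponent does not depend on it. A concentrated group with fraction $\lambda$ acts as a probe at its mean. From $n$ samples it reveals the $k$-th derivatives of the network there, with squared error about $1/(n\lambda\sigma^{2k})$. Can cheap low-order derivatives at several means replace expensive high-order derivatives at one? And how large must a minority be to count as an additional probe?

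Counting parameters does not settle this. A single Hessian has $d(d+1)/2$ entries, far more than $Kd$ when $d$ is large, but it does not identify a network with two or more neurons.

**Contribution**: We show that the count becomes exact once there are two comparable groups, and we determine the statistical consequences. The key results, all for generic weights and means, are as follows.

(1) *The number of groups determines the exponent.* Local weight recovery takes $\Theta(\sigma^{-2m})$ samples, with $m$ as in the abstract. In the range $K\le d$ treated in [1], $m$ is $0$, $1$ or $2$, and never $3$.

(2) *Derivative data have maximal rank.* At $L\ge2$ points, the derivatives up to order $m$ impose $\min\{Kd,L\binom{d+m}{d}\}$ independent conditions on the weights, for every width, dimension and order.

(3) *A minority has two thresholds.* With two groups and $6\le K\le d$, promoting the minority lowers its own risk once its fraction exceeds $\sigma^6$. It improves weight recovery only once its fraction exceeds $\sigma^2$.

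## II. Background and Related Work

**Recovery and group-level generalization.** Recovery guarantees for standard Gaussian inputs appear in [2], [3], and [1] extends them to mixtures. These are upper bounds and assume $K\le d$. Group allocations are studied through scaling laws in [4] and nonparametrically in [5]. The covariate-shift theory of [6] expresses the large-sample risk of maximum likelihood through Fisher information matrices. In our regime those matrices degenerate, and the problem is to find how fast.

**Jacobian rank and derivative data.** The closest results are those of Zhang et al. [7] and Madden and Thrampoulidis [8]: the values of a network at $L$ generic points have Jacobian rank $\min\{Kd,L\}$. They cover general activations. For the sigmoid, this is the order-zero case of Theorem 2. Injectivity of the differential of the whole realization map is studied in [9], and fitting first derivatives with overparameterized networks in [10]. I know of no earlier exact rank formula for derivatives of arbitrary order at several points.

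**Borrowed tools.** We use the Alexander–Hirschowitz theorem [13], [14]. Splitting the conditions of one point between two subproblems is in the spirit of its proof, and separating degrees by weights is in the spirit of [15]. Recovering neurons from Hessians [11] and by simultaneous diagonalization [12] are known ideas. Taylor expansions produce similar eigenvalue scales for flat kernels [16], and Jacobian ranks govern sample complexity exponents in orbit recovery [17].

**Notations**: Matrix norms are Frobenius norms, $t_+=\max\{t,0\}$, and $e_l$ is a standard basis vector. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp,\Theta$ may depend on $d,K,L,\tau,R,W^*$ and the means. They never depend on $n$, the fractions, or the scales $\sigma_l$.

## III. Problem Formulation and Algorithm

**Data model.** The feature is $x\sim\sum_{l=1}^L\lambda_lP_l$, where $\lambda_l>0$, $\sum_l\lambda_l=1$, and
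$$P_l=\mathcal N(\mu_l,\Sigma_l),\qquad \sigma_l^2I\preceq\Sigma_l\preceq\tau^2\sigma_l^2I,\qquad 0<\sigma_l<1 .$$
For $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$, let
$$H(W,x)=\frac1K\sum_{j=1}^K\phi(w_j^\top x),\qquad \phi(t)=\frac1{1+e^{-t}} .$$
A teacher $T$ generates labels $y\in\{0,1\}$ with $\mathbb P(y=1\mid x)=H(T,x)$.

**Learning model.** ERM minimizes the average cross-entropy loss $\ell(W;x,y)$ of $n$ independent samples over a compact set of weights. It does not see the group labels. The group-level and average excess risks of a predictor $h$ are
$$\mathcal E_l(h)=\mathbb E_{P_l}\,\mathrm{kl}\big(H(T,x),h(x)\big),\qquad \mathcal E(h)=\sum_l\lambda_l\mathcal E_l(h),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. We write $\mathcal E_l(W)$ when $h=H(W,\cdot)$.

**Derivative data.** For a vector of orders $\mathbf m\in\{-1,0,1,\dots\}^L$, put
$$F_{\mathbf m}(W,\mu)=\big(\partial_x^\alpha H(W,\mu_l)\big)_{l\le L,\ |\alpha|\le m_l},\qquad N(\mathbf m)=\sum_l\binom{d+m_l}{d}.$$
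Thus $F_{\mathbf m}$ has $N(\mathbf m)$ coordinates, and order $-1$ means that a group is unused. Let $r(\mathbf m)$ be the maximal rank of $\partial_WF_{\mathbf m}$. By analyticity it is attained at almost every $(W,\mu)$.

Call $\mathbf m$ *identifying* if $r(\mathbf m)=Kd$. Call it *determining* if, for almost every $(W,\mu)$, the only solutions $W'$ of $F_{\mathbf m}(W',\mu)=F_{\mathbf m}(W,\mu)$ are column permutations of $W$. Define
$$\gamma=\max_{\mathbf m\text{ identifying}}\ \min_{l:\,m_l\ge0}\lambda_l\sigma_l^{2m_l}.\tag{1}$$
Identifying orders always exist; see Appendix D.

## IV. Main Theoretical Results

The first theorem shows that $\gamma$ controls the learning performance.

**Theorem 1.** *For almost every $(W^*,\mu)$ and every $R>\|W^*\|$, there are $\sigma_0>0$ and a closed ball $\mathbb B$ centered at $W^*$ such that the following hold for all $n$, all fractions, and all $\sigma_l\le\sigma_0$.*

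*(i) For every teacher $T\in\mathbb B$, with probability at least $0.9$, the ERM $\widehat W$ over $\mathbb B$ satisfies, for all $l$,*
$$\|\widehat W-T\|^2\lesssim\min\Big\{1,\frac1{n\gamma}\Big\},\quad \mathcal E(\widehat W)\lesssim\frac1n,\quad \mathcal E_l(\widehat W)\lesssim\min\Big\{1,\frac1{n(\lambda_l+\gamma)}\Big\}.\tag{2}$$

*(ii) For each bound in (2) and every estimator, there is a teacher in $\mathbb B$ for which the reverse bound holds with probability at least $1/4$. The estimator may know the mixture and the group labels. For the risk bounds it may output any predictor.*

*(iii) For $T=W^*$, the ERM over the whole set $\{\|W\|\le R\}$ satisfies (2) after a column permutation, with probability at least $0.9$, once $n\ge C/(\gamma\min_l\sigma_l^2)$. If $2L+2\le K\le d$, then $n\ge C/\gamma$ suffices.*

*(iv) For $T=W^*$, the population Hessian $\nabla^2\mathcal E(W^*)$ has largest eigenvalue $\asymp1$ and smallest eigenvalue $\asymp\gamma$.*

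The main work is to compute $\gamma$. Call a degree $k$ *exceptional* if
$$k=2\text{ and }d\ge3,\qquad\text{or}\qquad (k,d)\in\{(4,3),(4,4),(4,5),(3,5)\}.$$
Call $\mathbf m$ *admissible* if $\#\{l:m_l\ge k\}\ne1$ for every exceptional $k$. Every $\mathbf m$ whose two largest entries agree is admissible.

**Theorem 2.** *For all $K,d,L$ and every admissible $\mathbf m$,*
$$r(\mathbf m)=\min\{Kd,\ N(\mathbf m)\}.$$

**Corollary 1.**

*(a) Let $L\ge2$ and $\sigma_l=\sigma$ for all $l$. Then*
$$\big(\min_l\lambda_l\big)\,\sigma^{2m^*}\le\gamma\le\sigma^{2m^*},\qquad m^*=\min\Big\{m\ge0:\ L\binom{d+m}{d}\ge Kd\Big\}.$$

*(b) In general, list the numbers $\lambda_l\sigma_l^{2k}$, for $l\le L$ and $k\ge0$, each with multiplicity $\binom{d+k-1}{k}$. Let $\gamma_\#$ be the $Kd$-th largest. Then $\gamma\le\gamma_\#$. Equality holds if, for every exceptional $k$, the number of groups with $\lambda_l\sigma_l^{2k}\ge\gamma_\#$ is not one.*

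*(c) If $L\ge2$ and $2L+2\le K\le d$, then for all fractions and scales,*
$$\gamma=\max\Big\{\text{the largest }\lambda_l\sigma_l^6,\ \ \text{the second largest }\lambda_l\sigma_l^4\Big\}.$$

**Table I.** Minimax errors multiplied by $n$, for two groups of scale $\sigma$, minority fraction $\lambda$, $6\le K\le d$, and $n\ge1/\gamma$.

| | $\lambda\le\sigma^6$ | $\sigma^6\le\lambda\le\sigma^2$ | $\sigma^2\le\lambda\le\frac12$ |
|---|---|---|---|
| squared weight error | $\sigma^{-6}$ | $\sigma^{-6}$ | $\lambda^{-1}\sigma^{-4}$ |
| minority excess risk | $\sigma^{-6}$ | $\lambda^{-1}$ | $\lambda^{-1}$ |
| average excess risk | $1$ | $1$ | $1$ |

### A. Theoretical Insights

**(P1). More groups substitute for more variance.** Fix the fractions and let $K\le d$. Local recovery to a fixed small accuracy takes $\Theta(\sigma^{-4})$ samples if $2\le L<K$, $\Theta(\sigma^{-2})$ if $K\le L<Kd$, and $\Theta(1)$ if $L\ge Kd$. For fixed $d$ and $L$, the exponent grows without bound as $K\to\infty$.

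**(P2). The same exponent governs training.** By (iv), the best local linear rate of constant-step gradient descent on the population risk is $1-\Theta(\gamma)$. The small-covariance rate in [1] is $1-\Theta(\sigma^6)$.

**(P3). A small group can set the sample complexity.** In the last column of Table I, the weight error is inversely proportional to the minority fraction. The minority supplies a second Hessian, which the majority can replace only by third derivatives.

**(P4). Nonzero means help concentrated groups.** Suppose all means are zero and $K\ge2$. A perturbation $V$ with $\sum_jv_j=0$ gives
$$\partial_VH=\frac1K\sum_j(v_j^\top x)\big(\phi'(w_j^\top x)-\tfrac14\big)=O(\|x\|^3).$$
The smallest Hessian eigenvalue is then $O(\sigma^6)$ for every $L$. So the exponent in [1] cannot be lowered for centered groups, although it can for generic means.

### B. Proof Idea and Technical Novelty

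*1) Proof idea.* Besides Theorem 2, we need three lemmas.

**Lemma 1.** *Let $2L+2\le K\le d$. Then $\mathbf m$ is identifying if and only if it has one entry at least $3$ or two entries at least $2$. In that case it is also determining.*

Taking $\mathbf m=(2,1)$, $K=6$ and $d$ large shows that admissibility cannot be dropped from Theorem 2.

**Lemma 2.** *If $\mathbf m$ is identifying, then $\mathbf m+e_l$ is determining for every $l$.*

**Lemma 3** (informal version). *The excess risk on group $l$ is comparable to the sum of the squared derivative errors at $\mu_l$, with weight $\sigma_l^{2k}$ on order $k$.*

Lemma 3 makes the risk comparable to a squared Euclidean distance in fixed dimension, which gives upper bounds that are uniform in the mixture. The lower bounds move along level sets of $F_{\mathbf m}$.

*2) Technical novelty.* We degenerate the Jacobian to an interpolation problem with one space of forms for each group and degree. Each neuron imposes $d$ conditions. A chaining argument lets one neuron serve two spaces, so nothing is lost to rounding. We then show that every exception to the Alexander–Hirschowitz theorem disappears when two or more copies of the space are coupled.

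## V. Conclusions and Future Directions

For concentrated groups, the difficulty of learning is the cost of the cheapest derivatives that identify the network. With at least two comparable groups, counting gives that cost exactly.

The constants are not tracked in $d$ and $K$, so these results do not replace the explicit $d\log^2d$ dependence in [1]. We do not give an efficient algorithm for ERM. Two questions remain open: the rank for all inadmissible orders, and when the extra factor $\min_l\sigma_l^2$ in Theorem 1(iii) is necessary.

## Appendix

### A. Definitions

In Appendices A and B we work over $\mathbb C$, and "general" means in a nonempty Zariski-open set. Let $S_k$ be the space of forms of degree $k\ge1$ in $w\in\mathbb C^d$.

We consider finite-dimensional spaces $E$ of polynomials $P(z,w)=\sum_lz_lp_l(w)$. Such a space is *homogeneous of degree $k$* if all the $p_l$ lie in $S_k$. The gradient $\nabla$ is taken in $w$. For $g\in GL_d$, put $P^g(z,w)=P(z,gw)$.

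A *point* $\xi=(z,w)$ imposes the $d$ equations $\nabla P(\xi)=0$. Call $E$ *regular* if, for every $q$, imposing $q$ general points leaves a solution space of dimension $(\dim E-qd)_+$. Rank can only drop under specialization and limits, so for each $q$ it suffices to exhibit one configuration or one limiting system. It also suffices to check $q=\lfloor\dim E/d\rfloor$ and $q=\lceil\dim E/d\rceil$.

**Alexander–Hirschowitz theorem** ([13]; [14, Theorem 1.1 and Section 3]). *The forms in $S_k$ whose gradients vanish at $q$ general points form a space of dimension $(\dim S_k-qd)_+$, except when $k=2$ and $2\le q\le d-1$, or*
$$(k,d,q)\in\{(4,3,5),(4,4,9),(4,5,14),(3,5,7)\}.$$
*In these last four cases the dimension is one.*

### B. Proof of Theorem 2

#### 1) Useful lemmas

**Lemma 4** (Moving a subspace). *Let $\mathcal R$ be homogeneous, let $\xi=(z,w)$ be general, and put $Y=\{\nabla P(\xi):P\in\mathcal R\}$. As $g$ ranges over the invertible matrices fixing $w$, the spaces $\{\nabla P^g(\xi):P\in\mathcal R\}=g^\top Y$ cover a dense open set of subspaces of dimension $\dim Y$.*

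*Proof.* Assume $\mathcal R\ne0$. Euler's identity $w^\top\nabla P=kP$ gives $Y\not\subset w^\perp$. Any subspace not contained in $w^\perp$ has a basis consisting of one vector $v$ with $w^\top v=1$ and vectors in $w^\perp$. Complete the latter to a basis of $w^\perp$. The map between two such bases preserves the functional $w^\top$, so it equals $g^\top$ with $gw=w$. ∎

**Lemma 5** (Chaining). *Let $E_1,\dots,E_s$ be regular and homogeneous, with $\dim E_i\ge d$ for $i<s$. Suppose that either (a) they involve disjoint sets of the variables $z_l$, or (b) $E_i$ has degree $i$. Then $\bigoplus_iE_i^{g_i}$ is regular for some $g_1,\dots,g_s\in GL_d$.*

*Proof.* Consider conditions on $(P_1,\dots,P_s)$ of two types:
$$\nabla P_i(\xi)=0\quad\text{(pure)},\qquad \nabla P_i(\xi)+\nabla P_{i+1}(\xi)=0\quad\text{(shared)}.$$
In case (a), both are imposed by points with suitable coordinates $z_l$ equal to zero. In case (b), write $P=\sum_k\epsilon^{k^2}P_k$. Then
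$$\nabla P(z,\epsilon^{-a}w)=\epsilon^{a}\sum_k\epsilon^{k^2-ak}\nabla P_k(z,w).$$
After normalization and passage to the limit $\epsilon\to0$, the choice $a=2i$ gives a pure condition and $a=2i+1$ gives a shared one. It therefore suffices to list such conditions so that each lowers the solution dimension by $d$ or lowers it to zero.

We maintain the following property at stage $i$. The conditions listed so far involve only $E_1,\dots,E_i$, and their solution space in $E_1\oplus\dots\oplus E_i$ projects isomorphically onto a regular subspace $E_i'\subset E_i$. Initially the list is empty and $E_1'=E_1$.

Let $i<s$. Append $\lfloor\dim E_i'/d\rfloor$ general pure conditions. They leave a space $\mathcal R\subset E_i'$ of dimension $b<d$. At a general point $\xi$, the map $P\mapsto\nabla P(\xi)$ is injective on $\mathcal R$. Let $Y$ be its image.

Apply one matrix $g$ from Lemma 4 to all of $E_1,\dots,E_i$, and apply $g^{-1}$ to the $w$-coordinates of all earlier points. The earlier system is replaced by an equivalent one, and we may now take $Y$ general.

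Append the shared condition at $\xi$. The new solution space projects isomorphically onto
$$E_{i+1}'=\{P\in E_{i+1}:\nabla P(\xi)\in Y\}.$$
To see that this space is regular, first impose $q$ general points on $E_{i+1}$. They leave dimension $t=(\dim E_{i+1}-qd)_+$. On what remains, evaluation of the gradient at $\xi$ has rank $\min\{t,d\}$. Its composition with the quotient by a general $Y$ has rank $\min\{t,d-b\}$. Hence these $q$ points leave dimension
$$(\dim E_{i+1}+b-d-qd)_+$$
in $E_{i+1}'$. Only finitely many $q$ matter, so one $Y$ works for all of them. This proves regularity.

The case $q=0$ shows that the shared condition lowers the dimension by $d$ whenever $\dim E_{i+1}+b\ge d$. Otherwise $i+1=s$, and it lowers the dimension to zero. At stage $s$, finish with general pure conditions. ∎

**Lemma 6** (Coupled copies). *The space $z_1S_k\oplus\dots\oplus z_cS_k$ is regular if $c\ge2$ or $k$ is not exceptional.*

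*Proof.* These spaces are invariant under $GL_d$, and $\dim S_k\ge d$. For nonexceptional $k$, apply Lemma 5(a) to single copies. For exceptional $k$, the same lemma reduces the claim to $c=2$ and $c=3$. We identify quadratic forms with symmetric matrices.

*Two quadrics.* The dimension is $d(d+1)$. Impose the $d+1$ points
$$(A_1+iA_2)e_i=0\quad(i=1,\dots,d),\qquad A_2(e_1+\dots+e_d)=0.$$
By symmetry, the first $d$ force both matrices to be diagonal. The last then gives $A_2=0$, and so $A_1=0$.

*Three quadrics.* First let $d=2h$. Choose pairwise complementary $h$-dimensional subspaces $U_1,U_2,U_3$ with bases $(u_{li})_{i\le h}$. Reading $l$ modulo $3$, impose the $3h$ points
$$(A_l+\epsilon\, iA_{l+1})u_{li}=0\qquad(l=1,2,3;\ i=1,\dots,h).\tag{3}$$
For $\epsilon\ne0$, symmetry implies
$$u_{li'}^\top A_{l+1}u_{li}=0\qquad(i\ne i').\tag{4}$$
Adjoin (4) to the system and then set $\epsilon=0$. The solutions are
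$$A_l=\sum_ia_{li}\eta_{li}\eta_{li}^\top,$$
where $(\eta_{li})_i$ is the basis of $U_l^\perp$ dual to $(u_{l-1,i})_i$.

Choose $u$ with all $\eta_{li}^\top u\ne0$. For these solutions, $A_lu\in U_l^\perp$ determines $A_l$. Since $U_1^\perp\cap U_2^\perp=0$, the further point $(A_1+A_2)u=0$ leaves dimension $h$. The point $A_3u=0$ then leaves zero. For general $\epsilon\ne0$ the solution dimensions are no larger. The total dimension is $(3h+1)d+h$, so the space is regular.

For $d=2h-1$, identify $\mathbb C^d$ with $\mathbb C^{2h}/\mathbb Cu$. Quadrics on this quotient are the matrices with $A_lu=0$. They satisfy the last two points automatically, so the images of the $3h$ points (3) leave zero. The total dimension is exactly $3hd$.

*The four remaining pairs.* For $(k,d)=(4,3),(4,4),(4,5),(3,5)$, put $q_0=4,8,13,6$ and $\rho=3,3,5,5$, respectively. Give each copy $q_0$ general points of its own. They leave a space $\mathcal R_l\subset S_k$ of dimension $\rho$. At a further general vector $v_l$, gradient evaluation on $\mathcal R_l$ has kernel $\mathbb Cf_l$ and an image $Y_l$ of dimension $\rho-1<d$.

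Read $l$ modulo $c$. For a general configuration,
$$\nabla f_{l+1}(v_l)\notin Y_l\quad\text{for all }l.\tag{5}$$
Indeed, the vector on the left is nonzero and does not depend on the points of copy $l$. Moving those points as in Lemma 4 makes $Y_l$ general. So each condition in (5) holds on a nonempty open set, and they hold together.

Now impose the $c$ points $\nabla p_l(v_l)+\epsilon\nabla p_{l+1}(v_l)=0$. For $\epsilon\ne0$ they imply $\nabla p_{l+1}(v_l)\in Y_l$. Adjoin these consequences and set $\epsilon=0$. Then $p_l\in\mathbb Cf_l$, and (5) forces every $p_l=0$. Thus $c(q_0+1)$ general points leave zero. When $\rho=d$, the total dimension is $c(q_0+1)d$, and we are done.

It remains to treat $(k,d)=(4,4)$. The total dimensions are $70$ and $105$, and we have shown that $18$ and $27$ points leave zero. We need $17$ and $26$ independent points.

At a common general vector $v$, the gradient images of $\mathcal R_1$ and $\mathcal R_2$ are planes in $\mathbb C^4$. By Lemma 4 they are complementary for a general configuration. Hence $\nabla p_1(v)+\nabla p_2(v)=0$ is a seventeenth independent point. It leaves $\mathbb Cf_1\oplus\mathbb Cf_2$, where $f_l$ now spans the kernel at $v$.

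The forms $f_1,f_2$ are not proportional, since no nonzero quartic is singular at $16$ general points. Their gradients are therefore independent at a general $v'$. Otherwise Euler's identity would give $f_1\nabla f_2=f_2\nabla f_1$, making $f_1/f_2$ constant. By Lemma 4, we can choose the eight points of the third copy so that the image of $\mathcal R_3$ at $v'$ is complementary to the span of these two gradients. Then $\sum_{l\le3}\nabla p_l(v')=0$ is a twenty-sixth independent point. ∎

#### 2) Proof

The upper bound on the rank is immediate. For the lower bound, discard the groups with $m_l=-1$.

*Step 1: freeing the exponentials.* Represent a linear functional on the derivative data by polynomials $p_l=\sum_{k=0}^{m_l}p_{lk}$, with $p_{lk}$ homogeneous of degree $k$. Its value is
$$\sum_lp_l(\partial_x)H(W,\mu_l)=\frac1K\sum_{j,l,k}p_{lk}(w_j)\,\phi^{(k)}(w_j^\top\mu_l).$$
We have $\phi^{(k)}(t)=\psi_k(e^t)$, where $\psi_0(z)=z/(1+z)$ and $\psi_{k+1}=z\psi_k'$. In particular, $\psi_k(z)=z+O(z^2)$. Up to the factor $1/K$, the transposed Jacobian sends $(p_l)$ to
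$$\Big(\sum_{l,k}\big[\psi_k(z_{jl})\nabla p_{lk}(w_j)+\psi_{k+1}(z_{jl})p_{lk}(w_j)\mu_l\big]\Big)_{j\le K},\qquad z_{jl}=e^{w_j^\top\mu_l}.\tag{6}$$

The functions $z_{jl}$ are algebraically independent over $\mathbb C(W,\mu)$. To see this, fix means that are linearly independent over $\mathbb Q$; such choices are dense. Distinct monomials in the $z_{jl}$ are then exponentials of distinct linear forms in $W$, and these are linearly independent over the polynomials.

Every minor of (6) is a rational function of $(W,\mu,z)$. Hence $r(\mathbf m)$ is the maximal rank of (6) with $W,\mu,z$ treated as independent complex variables. Replace $z$ by $\epsilon z$, divide by $\epsilon$, and let $\epsilon\to0$. This shows that $r(\mathbf m)$ is at least the maximal rank of
$$(p_l)\longmapsto\Big(\sum_lz_{jl}\,(\nabla p_l+p_l\mu_l)(w_j)\Big)_{j\le K}.\tag{7}$$

*Step 2: shrinking the means.* Replace $\mu_l$ by $\epsilon\mu_l$ in (7). As a basis for the polynomials $p_l$, use the nonconstant monomials together with
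$$p^\epsilon=\epsilon^{-m_l-1}\sum_{k=0}^{m_l}\frac{(-\epsilon\mu_l^\top w)^k}{k!}.$$
A telescoping sum gives
$$\nabla p^\epsilon+\epsilon p^\epsilon\mu_l=\frac{(-1)^{m_l}}{(m_l+1)!}\,\nabla(\mu_l^\top w)^{m_l+1}.$$
As $\epsilon\to0$, the map (7) therefore tends to gradient evaluation at $K$ arbitrary points on
$$E=\bigoplus_lz_l\Big(S_1\oplus\dots\oplus S_{m_l}\oplus\mathbb C(\mu_l^\top w)^{m_l+1}\Big).$$
For nonzero means, $\dim E=N(\mathbf m)$. It remains to find means for which $E$ is regular.

*Step 3: assembling the degrees.* Put $s=1+\max_lm_l$. The part of $E$ of degree $k\le s$ is
$$E_k=\bigoplus_{l:\,m_l\ge k}z_lS_k\ \oplus\bigoplus_{l:\,m_l=k-1}\mathbb C\,z_l(\mu_l^\top w)^k .$$
The first sum is regular by admissibility and Lemma 6.

Add the one-dimensional summands one at a time. At $q$ points, each contributes the column
$$\big(k\,z_{jl}(\mu_l^\top w_j)^{k-1}\mu_l\big)_{j\le q}.$$
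Its parameters $z_{jl}$ and $\mu_l$ occur nowhere else in $E_k$. As they vary, with all $w_j\ne0$, these columns span $\mathbb C^{qd}$. A general such column thus raises the rank unless the rank is already $qd$. So $E_k$ is regular for general means.

For $k<s$ we have $\dim E_k\ge d$. By Lemma 5(b), some $\bigoplus_kE_k^{g_k}$ is regular. Each mean occurs in just one $E_k$, so this is the space $E$ for the means $g_{m_l+1}^\top\mu_l$. ∎

### C. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose one order is at most $2$ and all the others are at most $1$. Take $W$ of full column rank, with column span $U$. Consider the $K^2$-dimensional space of perturbations $V$ whose columns lie in $U$. The function $\partial_VH(W,\cdot)$ depends only on the projection of $x$ onto $U$. Its derivative data therefore impose at most $\binom{K+1}2+L(K+1)$ conditions. This is less than $K^2$, because
$$K(K-1)-2L(K+1)\ge K(K-1)-(K-2)(K+1)=2.$$
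Hence $\mathbf m$ is not identifying.

Conversely, suppose $m_1,m_2\ge2$, or $m_1\ge3$. Put $a_j=w_j^\top\mu_1$. The data give the matrices
$$A=\sum_j\phi''(a_j)w_jw_j^\top,\qquad A'=\sum_jc_jw_jw_j^\top .$$
In the first case $c_j=\phi''(w_j^\top\mu_2)$. In the second, contracting the third derivative with $\mu_1$ gives $c_j=a_j\phi'''(a_j)$.

For almost every $(W,\mu)$, the matrix $A$ has rank $K$, and the ratios $c_j/\phi''(a_j)$ are nonzero and distinct. With $\dagger$ denoting the pseudoinverse,
$$A'A^\dagger=W\operatorname{diag}\big(c_j/\phi''(a_j)\big)W^\dagger .$$
Any other network with the same data satisfies the same identity, since $\operatorname{rank}A=K$ forces its columns to be independent. So the eigenvectors determine the lines $\mathbb Rw_j$.

Choose unit vectors $u_j$ on these lines, and write $K\nabla_xH(W,\mu_1)=\sum_jg_ju_j$ and $A=\sum_jh_ju_ju_j^\top$. Orient $u_j$ so that $g_j>0$. Then $w_j=t_ju_j$ with $t_j>0$, and
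$$h_j/g_j=-t_j\tanh(t_ju_j^\top\mu_1/2).$$
Since $u_j^\top\mu_1\ne0$, the right side has nonzero derivative for all $t_j>0$. It therefore determines $t_j$, and $\mathbf m$ is determining.

Each step is locally smooth on the data for which $A$ has rank $K$. Thus $F_{\mathbf m}$ has a smooth local left inverse, and $\mathbf m$ is identifying. ∎

We next record a standard fact. The functions $\tanh(w^\top x/2)$, for nonzero vectors $w$ that are distinct up to sign, are linearly independent [18]. Consequently:

(U) If the columns of $W$ are nonzero and distinct up to sign, and $H(W',\cdot)=H(W,\cdot)$, then $W'$ is a column permutation of $W$.

Indeed, each of the $K$ columns of $W$ must occur in $W'$.

*Proof of Lemma 2.* Choose $Kd$ coordinates $\Phi$ of $F_{\mathbf m}$ with $\det\partial_W\Phi\not\equiv0$. The map $(W,\mu)\mapsto(\Phi,\mu)$ is a local diffeomorphism almost everywhere, so preimages of null sets are null. By Sard's theorem, the fiber through almost every $(W,\mu)$ contains no critical point.

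The pairs of noncritical points in a common fiber are covered by countably many graphs $W'=\chi(W,\mu)$. Here $\chi$ is analytic on a ball, $\partial_W\Phi(\chi,\mu)$ is invertible, and $\Phi(\chi,\mu)=\Phi(W,\mu)$. On each ball, the equation
$$F_{\mathbf m+e_l}(\chi,\mu)=F_{\mathbf m+e_l}(W,\mu)$$
holds either on a null set, which we discard, or identically. In the latter case, differentiating $\Phi(\chi,\mu)=\Phi(W,\mu)$ in $\mu_l$ gives
$$\partial_W\Phi(\chi,\mu)\,\partial_{\mu_l}\chi=(\partial_{\mu_l}\Phi)(W,\mu)-(\partial_{\mu_l}\Phi)(\chi,\mu)=0.$$
The last equality holds because each entry of $\partial_{\mu_l}\Phi$ is zero or a coordinate of $F_{\mathbf m+e_l}$.

Thus $\chi$ does not depend on $\mu_l$, and $H(\chi,\mu_l)=H(W,\mu_l)$ for an open set of $\mu_l$. Analyticity and (U) finish the proof. ∎

### D. Proof of Lemma 3

Fix $(W^*,\mu)$ with the following properties.

- The rank of $\partial_WF_{\mathbf m}$ equals $r(\mathbf m)$ for every $\mathbf m$.
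- Every determining $\mathbf m$ determines $W^*$ up to permutation.
- The hypothesis of (U) holds, and $V\mapsto\partial_VH(W^*,\cdot)$ is injective.

These hold almost everywhere. For the injectivity, apply Theorem 2 to $Kd$ points of order zero.

Let $\mathcal D$ be the compact set of $W$ with $\|W\|\le R$ that are at least as close to $W^*$ as all their column permutations. Write $J_l^M(W)=(\partial_x^\alpha H(W,\mu_l))_{|\alpha|\le M}$.

By analyticity in $x$, the kernels of $\partial_WJ_l^M(W^*)$ decrease to zero as $M$ grows. So $J_l^M$ is an embedding near $W^*$ for large $M$. By (U), the compact remainder of $\mathcal D$ is covered by the increasing open sets $\{W:J_l^M(W)\ne J_l^M(W^*)\}$. We may therefore fix $M$ such that, for every $l$, the map $J_l^M$ has injective differential at $W^*$ and separates $W^*$ from the rest of $\mathcal D$. In particular, order $M$ at any single group is identifying. The maximum in (1) is thus attained with all $m_l\le M$.

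Choose a ball $\mathbb B\subset\mathcal D$ so small that, for each of the finitely many identifying $\mathbf m$ with entries at most $M$,
$$\|F_{\mathbf m}(W,\mu)-F_{\mathbf m}(W',\mu)\|\gtrsim\|W-W'\|\qquad(W,W'\in\mathbb B).\tag{8}$$
For $G=H(W,\cdot)-H(T,\cdot)$, define
$$Q_l=\sum_{|\alpha|\le M}\sigma_l^{2|\alpha|}|\partial^\alpha G(\mu_l)|^2,\quad D_l^2=Q_l+\sigma_l^{2M+2}\|W-T\|^2,\quad D^2=\sum_l\lambda_lD_l^2 .$$
Then $D(W,T)$ is the distance between the images of $W$ and $T$ under a map into a Euclidean space of fixed dimension.

**Lemma 3** (formal version). *For all $\|W\|,\|T\|\le R$ and $u\in\mathbb R^d$,*
$$|G(\mu_l+\sigma_lu)|\lesssim(1+\|u\|)^{M+2}D_l.\tag{9}$$
*Suppose also that $W,T\in\mathbb B$, or that $W\in\mathcal D$ and $T=W^*$. Then, for $\sigma_0$ small enough,*
$$\mathcal E_l(W)\asymp\|G\|_{L^2(P_l)}^2\asymp Q_l\asymp D_l^2.\tag{10}$$

*Proof.* The derivatives of $G$ of order $M+1$ are $O((1+\|x\|)\|W-T\|)$. Taylor's theorem gives
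$$G(\mu_l+\sigma_lu)=\sum_{|\alpha|\le M}\sigma_l^{|\alpha|}\partial^\alpha G(\mu_l)\frac{u^\alpha}{\alpha!}+O\big(\sigma_l^{M+1}\|W-T\|(1+\|u\|)^{M+2}\big),$$
which proves (9).

For the pairs in (10), inequality (8) and compactness give $\|W-T\|\lesssim\|J_l^M(W)-J_l^M(T)\|$. Hence $\sigma_l^{2M}\|W-T\|^2\lesssim Q_l$, and so $D_l^2\asymp Q_l$.

Under $P_l$, the vector $u$ is a centered Gaussian with covariance between $I$ and $\tau^2I$. By equivalence of norms on polynomials of degree at most $M$, the Taylor polynomial has $L^2$ norm $\asymp Q_l^{1/2}$. The remainder has norm $\lesssim\sigma_lQ_l^{1/2}$. Thus $\|G\|^2_{L^2(P_l)}\asymp Q_l$ for small $\sigma_0$.

Finally,
$$2(a-b)^2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)},\qquad \min\{H,1-H\}\ge\tfrac12e^{-R\|x\|}.\tag{11}$$
Together with (9), these give $2\|G\|^2_{L^2(P_l)}\le\mathcal E_l(W)\lesssim D_l^2$. ∎

### E. Proof of Theorem 1 and Corollary 1

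*Part (i).* For the analysis, attach to each sample its group label $l$, and write $x=\mu_l+\sigma_lu$. By (9) and (11),
$$|\ell(W;x,y)-\ell(W';x,y)|\le\beta(l,x)\,D(W,W'),\qquad \beta(l,x)=C\lambda_l^{-1/2}e^{C\|u\|}.$$
The fractions cancel in the second moment, so $\mathbb E\beta^2\lesssim1$.

We use the bracketing maximal inequality [19, Theorem 2.14.2]. For a class $\mathcal F$ with envelope $B$,
$$\mathbb E\sup_{f\in\mathcal F}|(\mathbb P_n-\mathbb P)f|\lesssim\frac{\|B\|_2}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon\|B\|_2,\mathcal F,L^2)}\,d\epsilon .$$
Take $\mathcal F=\{\ell(W)-\ell(T):\|W\|\le R,\ D(W,T)\le\delta\}$ and $B=\delta\beta$. Since $D$ is Euclidean in fixed dimension, the bracketing number is at most $(C/\epsilon)^C$. The expected supremum is thus $\lesssim\delta/\sqrt n$.

If $\delta/2<D(\widehat W,T)\le\delta$, then optimality of $\widehat W$ and (10) force this supremum to be at least $\mathcal E(\widehat W)\gtrsim\delta^2$. By Markov's inequality, that event has probability $\lesssim1/(\delta\sqrt n)$. Sum over $\delta=2^iA/\sqrt n$, $i\ge1$, with $A$ a large constant. With probability at least $0.9$,
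$$D(\widehat W,T)^2\lesssim1/n.\tag{12}$$

Applying (8) to a maximizer in (1) gives $D^2\gtrsim\gamma\|\widehat W-T\|^2$. Also, (10) gives $\mathcal E\lesssim D^2$ and
$$\mathcal E_l\lesssim D_l^2\lesssim\min\{D^2/\lambda_l,\ \|\widehat W-T\|^2\}.$$
As $\mathbb B$ is bounded, (2) follows.

*Part (ii).* Given $\theta\ge\gamma$, let $m_l$ be the largest $k\ge0$ with $\lambda_l\sigma_l^{2k}>\theta$, or $-1$ if there is none. By (1), this $\mathbf m$ is not identifying. In particular, all $m_l<M$.

The rank of $\partial_WF_{\mathbf m}$ is maximal at $W^*$, and hence constant nearby. So the level set of $F_{\mathbf m}$ through $W^*$ is locally a manifold of positive dimension, tangent to the kernel. For a unit vector $V$ in that kernel, fix a smooth curve $W_t\in\mathbb B$ in the level set with $W_0=W^*$ and initial velocity $V$. Only finitely many $\mathbf m$ occur, so we need only finitely many curves, and all constants are uniform.

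Along the curve, every derivative with weight greater than $\theta$ is unchanged. The others of order at most $M$ change by $O(t)$. By (10), the relative entropy between the samples generated by $W^*$ and by $W_t$ is $\lesssim n\theta t^2$. This is also true when the group labels are observed.

Take $t=c\min\{1,(n\theta)^{-1/2}\}$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/2$. Hence, in any metric, every estimator errs by at least half the distance between the two teachers, with probability at least $1/4$ under one of them. For $\theta=\gamma$, the bound $\|W_t-W^*\|\gtrsim t$ proves the claim for the weights.

For group $l$, take $\theta=\max\{\gamma,\lambda_l\}$. Then $m_l=-1$, so $F_{\mathbf m}$ does not involve $\mu_l$. A nonzero kernel vector gives a nonzero function $\partial_VH(W^*,\cdot)$. Moving $\mu_l$ therefore shows that $r(\mathbf m+e_l)=r(\mathbf m)+1$. Both ranks are attained at $(W^*,\mu)$, so we may choose the kernel vector $V$ with $\partial_VH(W^*,\mu_l)\ne0$.

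By (10), the two teachers are then $\gtrsim t$ apart in $L^2(P_l)$. Since $\mathcal E_l(h)\ge2\|h-H(T,\cdot)\|_{L^2(P_l)}^2$, the group-level claim follows. Applying it to a group with $\lambda_l\ge1/L$ gives the claim for $\mathcal E$.

*Part (iii).* Permute the minimizer into $\mathcal D$. The proof of (12) applies unchanged.

Take a maximizer in (1) and raise one of its nonnegative orders by one. By Lemma 2, the resulting $\mathbf m'$ is determining. Replace an entry $M+1$, if there is one, by $M$. By the choice of $M$, the data still separate $W^*$ from the rest of $\mathcal D$. Compactness then gives
$$D(W,W^*)^2\gtrsim\gamma\min_l\sigma_l^2\qquad(W\in\mathcal D\setminus\operatorname{int}\mathbb B),$$
uniformly over the finitely many possible $\mathbf m'$. Under the stated bound on $n$, (12) therefore forces $\widehat W\in\mathbb B$, and (2) follows as in part (i).

If $2L+2\le K\le d$, the maximizer is already determining by Lemma 1, so no order needs raising.

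*Part (iv).* Put $W=W^*+tV$ in (10), divide by $t^2$, and let $t\to0$. This gives
$$\nabla^2\mathcal E(W^*)[V,V]\asymp\sum_l\sum_{|\alpha|\le M}\lambda_l\sigma_l^{2|\alpha|}\,|\partial_x^\alpha\partial_VH(W^*,\mu_l)|^2 .$$
By (8), the right side is $\gtrsim\gamma\|V\|^2$. It is $\lesssim\gamma\|V\|^2$ on the kernel used in part (ii) with $\theta=\gamma$. It is always $\lesssim\|V\|^2$, and the value term of the largest group is $\gtrsim\|V\|^2$ for some $V\ne0$. ∎

*Proof of Corollary 1.* An identifying $\mathbf m$ has $N(\mathbf m)\ge Kd$. This gives the upper bounds in (a) and (b).

For (a), the vector $(m^*,\dots,m^*)$ is admissible because $L\ge2$. It is identifying by Theorem 2.

For (b), let $m_l$ be the largest $k$ with $\lambda_l\sigma_l^{2k}\ge\gamma_\#$, or $-1$ if there is none. This vector has $N(\mathbf m)\ge Kd$ and is admissible by hypothesis, so Theorem 2 gives $\gamma\ge\gamma_\#$.

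Part (c) follows from Lemma 1 and (1). ∎
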